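# How Many Particles Can a Highlighted Map Save? A Sharp Contrast Threshold for Localization in a Monotonous Corridor

Claude

*Autonomous unpublished manuscript*

**ABSTRACT** A highlighted map is a likelihood field whose shading is tuned to make Monte Carlo localization (MCL) accurate. This article asks how many particles such tuning can save. The model is one-dimensional. A robot takes bounded random forward steps, stalls with probability $q>0$, and stops at a landmark $D$ cells away, which it senses without noise. MCL resamples multinomially at every step, and we require a long-run expected reward of at least $3/4$ as $D\to\infty$. The conventional likelihood field needs $\Omega(D)$ particles, as does every map that modifies it only within $o(\sqrt D)$ cells of the landmark. Once the permitted ratio $K$ between weights exceeds $1/q$, an explicit map that shades the blank wall needs only $O(\ln D)$ particles. We determine the optimal leading constant for every such $K$. If $K\le 1/q$, every map needs a positive power of $D$. With no restriction on the map, the minimum number of particles is asymptotic to $\ln D/(2\ln\frac1{1-q})$.

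**INDEX TERMS** Error threshold, highlighted map, lower bounds, Monte Carlo localization, particle filters.

## I. INTRODUCTION

A long blank corridor is a hard place for Monte Carlo localization (MCL). The uncertainty of the robot's position keeps growing, while resampling keeps the particles together. When a landmark finally appears, there may be no particle near it.

Yoshimura, Maruta, Fujimoto, Sato, and Kobayashi [1] proposed to treat this problem by changing only the map. They regard the cell values of the likelihood field as design parameters and call the result a *highlighted map*. They optimize it by reinforcement learning, prove convergence to a local optimum under technical assumptions, and report errors reduced by up to about one half. Their results leave open how much the best map can achieve, and what it looks like.

Measurement models have also been learned through differentiable particle filters [2]. Lower bounds on the number of particles are known for high-dimensional observations [3], for unlikely observation sequences [4], and for myopic filters with imperfect value estimates [5]. The harm done by resampling over an uninformative stretch is analyzed in [6]. In [3]–[6] the likelihood or value estimate is given. A limit on highlighted maps must instead hold for every weight function that a designer could choose.

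We obtain such a limit, together with a map that attains it at high contrast. Consider a landmark at distance $D$. The robot's arrival time is uncertain by about $\sqrt D$ steps, so particles must be present at the landmark for about that long. The conventional map can do this only with a wide cloud of particles. Our map does two other things.

1) A faint sawtooth on the blank wall makes the particles travel slightly faster than the robot.
2) A strongly highlighted band in front of the landmark holds them there until the robot arrives.

The second step requires $qK>1$, where $q$ is the stalling probability and $K$ is the ratio between the largest and smallest weights. The holding time is then exponential in the number of particles. Our lower bound shows that no map can improve this exponential rate.

Several ingredients come from population genetics. The cohesion of a cloud without selection goes back to Moran [7], and the sawtooth is analyzed with Price's covariance identity [8]. Sawtooth landscapes that fluctuate in time were studied in [9], whereas ours is static. The condition $qK>1$ is Eigen's error threshold [10], and Lemma 1(b) below is essentially Cerf's persistence-time estimate [11]. We also need an auxiliary bound on the width of the cloud. A related genealogical bound is stated in [12] for bounded weights. We must cover all weights, so we prove a crude bound directly, using a cutoff as in [13] and a change of measure as in [14].

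For the corridor model of Section II, we prove the following.

- Highlighting only the neighborhood of the landmark needs $\Theta(D)$ particles.
- For $K>1/q$, the minimum over all maps is logarithmic in $D$, and we find its leading constant.
- For $1<K\le1/q$, the minimum is polynomial in $D$. We do not determine its exponent.

Section II defines the model, Section III gives the map and the theorems, and Section IV concludes. The longer proofs are in the appendices.

*Notation:* Positive constants $c$ and $C$ may change from line to line. They never depend on $D$, on the number of particles $N$, or on the map. We write $\mathrm{Bin}(N,p)$ for the binomial law and $d(y\|p):=y\ln\frac yp+(1-y)\ln\frac{1-y}{1-p}$.

## II. PROBLEM FORMULATION

### A. CORRIDOR AND GRID MAP

The corridor consists of the cells $x=0,1,2,\dots$, and the landmark is at $D\ge2$. We assume the following throughout.

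**(A1)** The robot's steps are independent, with a fixed law $\mu$ on $\{0,\dots,b\}$ such that $q:=\mu(0)>0$ and $\mu(1)>0$. Their mean is $v$ and their variance is $\sigma^2$.

**(A2)** The robot starts at $x_0=0$. At the first time $\tau$ at which the sum of its steps is at least $D$, it is stopped in cell $D$ and stays there.

**(A3)** The sensor reads "wall" for $t<\tau$ and "landmark" for $t\ge\tau$.

For example, the sensor may be one sideways beam and the landmark a recess. The two readings are then projected onto two rows of the grid map $m$. The likelihood field model [1, Eq. (2)], with parameters $\kappa_2,\kappa_3$, gives a particle at $x$ the weight
$$w(x):=\kappa_2m^{(x,\mathrm{wall})}+\kappa_3\quad\text{or}\quad w^\star(x):=\kappa_2m^{(x,\mathrm{landmark})}+\kappa_3 .$$
We therefore identify a map with a pair $(w,w^\star)$ of positive functions. It has *contrast at most $K$* if all their values lie in $[1,K]$ after a common rescaling. The case $K=\infty$ imposes no restriction.

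### B. MONTE CARLO LOCALIZATION

We use Algorithm 1 of [1] with the correct motion model. All $N$ particles start at $0$. At each time $t\le\tau$, every particle takes an independent step from $\mu$, and after $\tau$ the particles do not move. Let $\xi_t^1,\dots,\xi_t^N$ be the positions after the motion update. The particle set $\chi_t$ consists of $N$ independent draws from them, weighted by $w$ if $t<\tau$ and by $w^\star$ otherwise.

### C. PARTICLE MINIMIZATION PROBLEM

We use the reward (5) of [1] with unit coefficient. After time $\tau$, resampling eventually puts all particles in one cell $\hat x\in\{\xi^1_\tau,\dots,\xi^N_\tau\}$. With $h(\chi_t)$ the mean of the particles, the long-run objective is
$$S(m):=\lim_{T\to\infty}\frac1T\,E\sum_{t=1}^Te^{-(x_t-h(\chi_t))^2}=E\,e^{-(\hat x-D)^2}.\tag{1}$$
The expectation includes the robot's steps. Thus $S$ measures performance on a new drive, and a map gains nothing by memorizing a recorded one.

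**Problem 1:** Find $N^*(D,K)$, the least $N$ for which some map of contrast at most $K$ satisfies $S(m)\ge3/4$.

The map may depend on $D$, $N$, and $\mu$. Any number in $(1/2,1)$ could replace $3/4$.

## III. OPTIMAL HIGHLIGHTED MAPS

### A. REDUCTION TO A WRIGHT–FISHER POPULATION

Let the *free run* be the process obtained if the robot never arrives. Each particle at time $t+1$ independently chooses a parent from time $t$, with probability proportional to $w$, and adds a step from $\mu$. The free run is independent of $\tau$ and agrees with MCL up to and including $\xi_\tau$. From now on $\xi_t$ denotes the free run. Its mean, empirical variance, width $\max_i\xi^i_t-\min_i\xi^i_t$, and mean weight are $\bar\xi_t$, $V_t$, $\Delta_t$, and $\bar w_t$. Its filtration is $\mathcal F_t$. The run is *neutral* if $w$ is constant.

Let $p_t$ be the law of a sum of $t$ steps. The local limit theorem gives $\max_xp_t(x)\le C/\sqrt{t+1}$. Also, $\tau\ge D/b$ and $P(\tau=t)\le\sum_{j=1}^bp_{t-1}(D-j)$. Together with Hoeffding's inequality, this gives
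$$\max_tP(\tau=t)\le\frac C{\sqrt D},\qquad P(|v\tau-D|>r)\le Ce^{-cr^2/D}\quad(0\le r\le D).\tag{2}$$

To measure how long particles can be held in place, define the *holding chain*
$$X_0=N,\qquad X_{t+1}\sim\mathrm{Bin}\big(N,f(X_t/N)\big),\qquad f(y):=\frac{qKy}{1+(K-1)y}.\tag{3}$$
For $K=\infty$, put $f(0)=0$ and $f(y)=q$ for $y>0$. Let $H_N$ be the expected time for $X_t$ to reach $0$.

No particle can enter the rearmost occupied cell from behind. If that cell holds a fraction $y$ of the particles, each new particle lies in it with probability at most $f(y)$. Since $f$ is nondecreasing, the number of particles in the cell is stochastically dominated by $X_t$. Hence, for contrast at most $K$ and from any configuration,
$$\text{the rearmost cell is vacated for good in expected time at most }H_N.\tag{4}$$

For $1/q<K<\infty$, let $\lambda(y,y'):=d(y'\|f(y))$ if $y'<f(y)$, and $\lambda(y,y'):=0$ otherwise. Define
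$$I(K):=\inf\Big\{\sum_{j=1}^k\lambda(y_{j-1},y_j)\;:\;k\ge1,\ y_j\in[0,1],\ y_0=1,\ y_k=0\Big\},\tag{5}$$
and put $I(\infty):=\ln\frac1{1-q}$.

**Lemma 1:**

(a) If $K\le1/q$, then $H_N\le CN^2$. If $K=\infty$, then $H_N=e^{NI(\infty)}$.

(b) Let $1/q<K<\infty$ and $\varepsilon>0$. There is an $\eta>0$ such that, for all large $N$ and all $t$,
$$H_N\le e^{N(I(K)+\varepsilon)},\qquad P\Big(\min_{u\le t}X_u\le\eta N\Big)\le t\,e^{-N(I(K)-\varepsilon)}.$$

(c) We have $0<I(K)\le I(\infty)$, and $I(K)\to I(\infty)$ as $K\to\infty$.

A map might also keep the landmark occupied by stretching the cloud, so that particles keep arriving from behind. The next lemma limits this.

**Lemma 2:** For every positive $w$ and all $T\ge2$, we have $E\max_{t\le T}\Delta_t\le CN^{63}\ln T$, where $C$ depends only on $b$.

Both lemmas are proved in Appendix B.

### B. METHOD OF CONSTRUCTING THE MAP

Let $1/q<K<\infty$. In the landmark row we highlight one cell:
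$$w^\star(D)=K,\qquad w^\star(x)=1\quad(x\ne D).\tag{6}$$
For the wall row, put $\ell:=N^{11}$, $n:=\lceil N^2\sqrt D\rceil$, and $a_j:=D-(n+1-j)\ell$ for $0\le j\le n$. Define
$$w(x):=\begin{cases}1+(1-q)(x-a_j)/\ell,&a_j\le x<a_{j+1},\ 0\le j<n,\\ K,&a_n\le x<D,\\ 1,&\text{otherwise.}\end{cases}\tag{7}$$
We call $[a_j,a_{j+1})$ a *tooth* and $[a_n,D)$ the *band*. The contrast is $K$, because $2-q<1/q<K$.

The slope of a tooth favors the leading particles, which advances the cloud by an amount proportional to its variance, of order $N$. The drop at the end of the tooth favors the trailing particles. It is too shallow to hold them, so the resulting delay is only about the width of the cloud, which is $o(N)$. Each tooth therefore gives a net gain. The drop at the end of the band is deep enough to hold the particles.

### C. THEORETICAL ANALYSIS

The first theorem covers the conventional likelihood field and all maps that highlight only the neighborhood of the landmark.

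**Theorem 1:** Assume (A1)–(A3), and let $D\to\infty$.

(a) If $N=o(D)$ and $w$ is constant on $[0,D-R)$ for some $R=o(\sqrt D)$, then $S(m)\le1/2+o(1)$, whatever the contrast.

(b) For every finite $K>1$ and $\varepsilon>0$, there is a $C$ such that $w\equiv1$ and (6) give $S(m)\ge1-\varepsilon$ whenever $N\ge CD$ and $D$ is large.

The proof is in Appendix A. The second theorem applies to every map.

**Theorem 2:** Assume (A1)–(A3). There is a $C$, depending only on $\mu$, such that for all $N$, $D$, and $K\in[1,\infty]$, every map of contrast at most $K$ satisfies
$$S(m)\le C\,N^{63}H_N\,\frac{\ln D}{\sqrt D}.\tag{8}$$

**Proof:** Put $T:=\lceil2D/v\rceil+1$, and let $U_x$ be the number of times $t\le T$ at which the free run occupies cell $x$. At the first such time $t$, the rearmost particle is at most $\Delta_t$ cells behind $x$. Once the rearmost cell has been vacated $\Delta_t+1$ more times, $x$ is never occupied again. By (4), the strong Markov property, and Lemma 2,
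$$EU_x\le H_N\Big(1+E\max_{t\le T}\Delta_t\Big)\le CN^{63}H_N\ln D.$$
The cell $\hat x$ is occupied at time $\tau$, and $\tau$ is independent of the free run. Therefore
$$S(m)\le P(\tau>T)+\max_tP(\tau=t)\sum_xe^{-(x-D)^2}EU_x,$$
and (2) gives (8). ∎

The third theorem shows that the map of Section III-B meets this bound. It also follows the robot along the way.

**Theorem 3:** Assume (A1)–(A3). Fix $1/q<K<\infty$ and $\beta>1/(2I(K))$, and let $N=\lceil\beta\ln D\rceil$. For large $D$, under the map (6)–(7), the following hold with probability at least $1-D^{-c}$:

(a) $\hat x=D$.

(b) At all times, every particle is within $C\sqrt D\,\ln^{13}D$ of the robot.

The proof is in Appendix C. Together, the three theorems address Problem 1.

**Theorem 4:** Assume (A1)–(A3), fix $K$, and let $D\to\infty$. Then
$$D^{1/140}\le N^*(D,K)\le CD\qquad\text{if }1<K\le1/q,$$
$$N^*(D,K)=(1+o(1))\,\frac{\ln D}{2I(K)}\qquad\text{if }1/q<K\le\infty.$$

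**Proof:** By Theorem 2, $S(m)\ge3/4$ requires $N^{63}H_N\ge c\sqrt D/\ln D$. Lemma 1(a) and (b) turn this into both lower bounds. For finite $K$, the upper bounds are Theorems 1(b) and 3. For $K=\infty$, apply Theorem 3 with a large finite contrast and use Lemma 1(c). ∎

For instance, if the robot advances one cell or stalls with equal probability, the critical contrast is $2$, and $N^*(D,\infty)\sim\frac12\log_2D$.

We add three comments on the scope of the theorems.

First, the convergence theorem of [1] confines the cell values to an interval, and so bounds the contrast. Theorem 4 shows that the choice of this interval can decide between polynomial and logarithmic particle numbers.

Second, Theorem 2 allows arbitrary positive weights. It therefore covers several beams or a neural measurement model, provided that a particle's weight depends only on its position and on the current reading in (A3).

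Third, the construction can be repeated. Suppose that there are landmarks at $D,2D,\dots$, that the robot waits $N^3$ steps at each, and that it senses a landmark only while waiting. Repeat (6)–(7) with period $D$. By Theorem 3 and Lemma 4 in Appendix A, each wait ends with all particles in the robot's cell, except with probability $D^{-c}$. This is the initial state shifted by $D$. Hence the first $D^{c/2}$ landmarks are all located exactly with probability $1-o(1)$.

## IV. CONCLUSION

In the corridor model (A1)–(A3), changing only the map can reduce the number of particles from order $D$ to order $\ln D$. The reduction is possible exactly when the contrast exceeds $1/q$, and no map improves on the leading constant found here. It requires shading the blank wall far from the landmark.

These results are asymptotic, and the map (7) is proved to work only for very large $D$. The exponent below the threshold remains open, as do extensions to noisy sensors, backward motion, and low-variance resampling. We also do not know whether the learning method of [1] finds such a map.

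## APPENDIX A
## PROOF OF THEOREM 1

**Lemma 3:** A neutral run from any configuration has the following properties.

(a) The displacement along the ancestral line of a given particle over $k$ steps has law $p_k$. All particles at time $k$ descend from one initial particle, except with probability $N^2e^{-k/N}$.

(b) $P(\Delta_k>2r)\le N^2e^{-k/N}+2Ne^{-2r^2/(b^2k)}$.

(c) $EV_k\ge(N-1)\sigma^2\big(1-(1-1/N)^k\big)$.

(d) If all particles start in one cell, then $E\Delta_t\le C\sqrt N$ for all $t$.

**Proof:** Parents are chosen uniformly and independently of the steps, so two ancestral lines stay distinct for $k$ steps with probability $(1-1/N)^k$. This gives (a), and Hoeffding's inequality then gives (b). Part (c) follows from $E(V_{k+1}\mid\mathcal F_k)=(1-1/N)(V_k+\sigma^2)$.

For (d), let $A_k$ be the number of ancestors at time $t-k$ of the particles at time $t$. Then
$$E(A_{k+1}\mid A_k=a)=N\big(1-(1-1/N)^a\big)\le a-\frac{a(a-1)}{3N}.$$
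Thus $e_k:=EA_k-1$ satisfies $e_{k+1}\le e_k-e_k^2/(3N)$, which gives $e_k\le3N/k$.

Cut each ancestral line into its last step and the pieces from time $\max(t-2k,0)$ to time $t-k$, for $k=1,2,4,\dots$ with $k<t$. For each $k$ there are at most $A_k$ distinct pieces. Given the genealogy, the expected range of their displacements is at most $b\sqrt{2k\ln A_k}$, by the maximal inequality for sub-Gaussian variables. Use Jensen's inequality for $k\le N$, and $\sqrt{\ln A_k}\le A_k-1$ for $k>N$. Summing over powers of two gives
$$E\Delta_t\le b+C\sum_{k\le N}\sqrt{k\ln(4N/k)}+C\sum_{k>N}\frac N{\sqrt k}\le C\sqrt N.\qquad∎$$

**Lemma 4:** Under (6) with $K>1$, if $k$ of the positions $\xi^i_\tau$ equal $D$, then $\hat x\ne D$ with probability at most $K^{-k}$. The number of particles in cell $D$ reaches $0$ or $N$ within $N^3$ steps, except with probability $Ce^{-cN^2}$.

**Proof:** With $y=k/N$, the next count is $k'\sim\mathrm{Bin}\big(N,Ky/(1+(K-1)y)\big)$. By convexity of $y\mapsto K^y$,
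$$EK^{-k'}=(1+(K-1)y)^{-N}\le K^{-k}.$$
Optional stopping proves the first claim. For $0<k<N$ we have $Ek'-k\ge(K-1)/(2K)$, so the mean absorption time is at most $CN$ from every state. Markov's inequality, applied to successive blocks of time, proves the second claim. ∎

**Proof of Theorem 1(a):** We may assume $R\to\infty$. Let $k:=\lceil D^{0.6}\rceil$, and consider a neutral run. By (2), Lemma 3(a), Hoeffding's inequality, and a union bound, the following hold with probability $1-o(1)$:

- $v\tau\le D+D^{0.55}$.
- Every particle at a time $u\le\tau$ is at a position at most $vu+D^{0.55}$.
- Every particle at a time in $[\tau-k,\tau]$ is at most $vk+D^{0.4}$ ahead of its ancestor at time $\tau-k$.

On this event, no particle reaches $D-2R$ by time $\tau-k$. The later positions up to time $\tau$ are at most $\xi^1_{\tau-k}+\Delta_{\tau-k}+vk+D^{0.4}$.

By Lemma 3(d), $\Delta_{\tau-k}/\sqrt D\to0$ in probability. By the central limit theorems for sums and for first passage times, $(\xi^1_{\tau-k}+vk-D)/\sqrt D$ converges to a centered normal law with variance $2\sigma^2/v$. So, with probability at least $1/2-o(1)$, no particle reaches $D-2R$ by time $\tau$. The actual run can be coupled to agree with the neutral one on this event, and its reward in (1) is then at most $e^{-4R^2}=o(1)$. ∎

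**Proof of Theorem 1(b):** By (2), choose $a$ such that $|v\tau-D|\le a\sqrt D$ with probability at least $1-\varepsilon/3$. Condition on such a value $\tau=t$. The local limit theorem gives $p_t(D)\ge c/\sqrt D$.

The martingale $M_u:=N^{-1}\sum_ip_{t-u}(D-\xi^i_u)$ starts at $p_t(D)$ and ends at the fraction of particles in cell $D$. Moreover,
$$\operatorname{Var}M_t\le\frac1N\sum_{u=1}^tE\,p_{t-u}(D-\xi_u^1)^2\le\frac{p_t(D)}N\sum_{u=1}^t\frac C{\sqrt{t-u+1}}\le\frac{CD}N\,p_t(D)^2 .$$
If $N/D$ is large enough, Chebyshev's inequality puts at least $Np_t(D)/2\ge c\sqrt D$ particles in cell $D$ with probability at least $1-\varepsilon/3$. Lemma 4 completes the proof. ∎

## APPENDIX B
## PROOFS OF LEMMAS 1 AND 2

**Proof of Lemma 1:** (a) Since $H_N$ is nondecreasing in $K$, take $K=1/q$. Then $E(X_{t+1}\mid X_t)\le X_t/(1+(K-1)/N)$. Summing $P(X_t>0)\le EX_t$ over $t$ gives $H_N\le CN^2$. For $K=\infty$, each step reaches $0$ with probability $(1-q)^N$.

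(b) Write $I=I(K)$. The cost $\lambda(y,y')$ is nondecreasing in $y$ and nonincreasing in $y'$. The probability that $\mathrm{Bin}(N,f(y))\le Ny'$ is at most $e^{-N\lambda(y,y')}$, and it equals $e^{-N\lambda(y,y')-o(N)}$ for fixed $y,y'$.

Fix a path in (5) of cost less than $I+\varepsilon/2$. From any state, $X/N$ stays at or below this path with probability at least $e^{-N(I+\varepsilon/2)-o(N)}$. Repeated trials give the bound on $H_N$.

For the second bound, let $y^*:=(qK-1)/(K-1)$ be the positive fixed point of $f$. Choose $\eta<y^*/2$ such that $\lambda(\eta,0)+\lambda(y^*,y^*-\eta)<\varepsilon/2$. On $[\eta,y^*-\eta]$ we have $f(y)-y\ge2\alpha$ for some $\alpha>0$. A step from this interval either rises by at least $\alpha$ or, by Pinsker's inequality, costs at least $2\alpha^2$. So there is a $k$ such that any $k$ consecutive steps that all start in the interval cost at least $I$.

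Let $u$ be the first time with $X_u\le\eta N$, and consider the last $\min(u,k)$ steps of $X/N$ up to $u$. Either they cost at least $I$ by the preceding argument, or one of them starts at some $y>y^*-\eta$. In the second case, take the path from that point on, prefix $1,f(1),\dots,f^j(1)$, and append $0$. Since $f^j(1)\to y^*$, definition (5) shows that the original steps cost at least $I-\varepsilon/2$. For each $u$ there are at most $(N+1)^{k+1}$ such sequences of steps. A union bound gives the claim.

(c) The one-step path gives $I(K)\le\lambda(1,0)=I(\infty)$. For $0<\eta<q$, every path in (5) has a step from above $\eta$ to at most $\eta$, so $I(K)\ge\lambda(\eta,\eta)$. This is positive for $\eta<y^*$, and it tends to $d(\eta\|q)$ as $K\to\infty$. Finally let $\eta\to0$. ∎

**Proof of Lemma 2:** We prove the following claim.

*Claim.* Let $N\ge N_0(b)$. Start from any configuration, give each particle one of two colors, and let children inherit colors. Then some color is extinct after $N^2$ steps with probability at least $N^{-60}$.

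The claim implies the lemma as follows. Call the descendants of one initial particle a family. Color one surviving family against the rest, and repeat. The expected time until only one family remains is at most $N^{63}$. For $N<N_0$, the color with the smaller total weight dies in one step with probability at least $2^{-N}$. So, for all $N$, each block of $B=\lceil CN^{63}\rceil$ steps reduces the population to one family with conditional probability at least $1/2$. Hence $P(\Delta_t>bkB)\le2^{-k}$ for all $t$ and $k$, and a union bound over $t\le T$ proves the lemma.

*Step 1: A truncated mean flow.* Let $s$ be the least integer with $(1-1/N)^s\le N^{-2}$. Then $s\le2N\ln N+1$ and $(1-1/N)^{-s}\le2N^2$. A *type* is a pair of a cell and a color. At most $\Lambda:=N(bs+1)$ types are reachable at any time up to $s$, and $2s\Lambda\le N^4$ for large $N$. Put $\delta:=N^{-16}$.

For types $y,y'$ of the same color in cells $x,x'$, let $\mathsf L(y,y'):=w(x)\mu(x'-x)$. Set $\mathsf L=0$ between different colors. Let $\gamma_0$ be the initial empirical distribution of types and $G_0$ its support. Recursively, let $G_{u+1}$ consist of the types that carry at least a fraction $\delta$ of the mass of $\gamma_u\mathsf L$, and put
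$$c_u:=(\gamma_u\mathsf L)(G_{u+1}),\qquad \mathsf L_u(y,y'):=\frac{\mathsf L(y,y')1_{G_{u+1}}(y')}{c_u},\qquad\gamma_{u+1}:=\gamma_u\mathsf L_u .$$
Each $\gamma_u$ is a probability distribution, and
$$\gamma_u\ge\delta\ \text{ on }G_u,\qquad(\gamma_u\mathsf L)(G_{u+1}^c)\le2\Lambda\delta\,c_u .\tag{9}$$

Call a particle *good* if its type and the types of all its ancestors lie in the corresponding sets $G_u$. Let $Z_0:=1$ and $Z_{u+1}:=Z_u\bar w_u/c_u$, so that $Z_{u+1}$ is known at time $u$. Let the measure $\nu_u$ put mass $Z_u/N$ on the type of each good particle at time $u$. Then $E(\nu_{u+1}\mid\mathcal F_u)=\nu_u\mathsf L_u$.

For a horizon $k\le s$ and a set $F$ of types, it follows that
$$M^{k,F}_u:=\nu_u(\mathsf L_u\cdots\mathsf L_{k-1}1_F),\qquad 0\le u\le k,$$
is a martingale with initial value $\gamma_k(F)$. Put $h_{u,k}:=\mathsf L_u\cdots\mathsf L_{k-1}1$ and $h_k^*:=\max_{u\le k}\max_{G_u}h_{u,k}$. Then
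$$M_k^{k,F}\le Z_k,\qquad M^{k,F}_u\le Z_uh^*_k,\qquad M^{k,F}_u\le Z_uM^{k,F}_0/\delta .\tag{10}$$
The last bound follows from (9) and $\gamma_u(\mathsf L_u\cdots\mathsf L_{k-1}1_F)=M_0^{k,F}$.

*Step 2: The choice of horizon.* Let $t$ be the first $k$ for which one of the following holds:

(i) $h_k^*>N^7$.

(ii) The color $\mathsf B$ with the smaller $\gamma_k$-mass satisfies $(1-1/N)^k\gamma_k(\mathsf B)\le N^{-2}$.

Condition (ii) holds at $s$, so $t\le s$. We distinguish two cases.

In *Case 1*, (i) holds at $t$. Choose $r<t$ and $y\in G_r$ with $h_{r,t}(y)=h^*_t$. Let $\mathsf A$ be the color of $y$ and $\mathsf B$ the other color. Put $M':=M^{r,\mathsf A}$ and $M'':=M^{r,\{y\}}$.

In *Case 2*, only (ii) holds at $t$. Take $\mathsf B$ from (ii), let $\mathsf A$ be the other color, and put $r:=0$.

In both cases put $M:=M^{t,\mathsf A}$.

*Step 3: A change of measure.* Given $\mathcal F_u$, the value $M_{u+1}$ is the average of $N$ independent and identically distributed nonnegative terms, one for each new particle. To *tilt a step by $M$*, choose one new particle uniformly and draw it from its law biased by its term. The likelihood ratio of the step is $M_{u+1}/M_u$. To tilt by both $M'$ and $M''$, do this for two distinct particles, one for each martingale. The likelihood ratio is then at most
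$$\frac N{N-1}\cdot\frac{M'_{u+1}M''_{u+1}}{M'_uM''_u}.\tag{11}$$

Let $\theta$ be the largest $u\le t$ such that $Z_0,\dots,Z_u\le N^3$. It is a stopping time, because $Z_{u+1}$ is known at time $u$. Define a measure $Q$ by tilting the first $\min(r,\theta)$ steps by $M'$ and $M''$, and the remaining steps up to $\theta$ by $M$. Later steps are not tilted.

A martingale stays positive while it is used for tilting. By the likelihood ratios above, $(1-1/N)^u/M'_u$ and $1/M_u$ are $Q$-supermartingales over their respective tilted steps. Every tilted particle has color $\mathsf A$. Induction on $u$ therefore gives, on the types of color $\mathsf B$,
$$E_Q\nu_u\le\gamma_u,\qquad E_Q(\nu_u;\,\theta\ge u)\le(1-1/N)^u\gamma_u .\tag{12}$$

*Step 4: A lower bound on $Z$.* We apply the maximal inequality to these supermartingales.

In Case 2, $M_0\ge1/2$. With $Q$-probability at least $0.9$, $M_u\ge1/20$ for all $u\le\theta$. Then (10) gives $Z_u\ge N^{-7}/20$ for $u\le\theta$, and $Z_t\ge1/20$ if $\theta=t$.

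In Case 1, neither (i) nor (ii) holds at $r$, so $h_r^*\le N^7$ and $(1-1/N)^rM'_0>N^{-2}$. With $Q$-probability at least $0.8$, both of the following hold:
$$M'_u\ge N^{-2}/10\quad(u\le\min(r,\theta)),\qquad M_u\ge M_r/10\quad(r\le u\le\theta).$$
The first gives $Z_u\ge N^{-9}/10$ for $u\le\min(r,\theta)$. Suppose that $\theta\ge r$. Then $Z_r\ge N^{-2}/10$, and $M''_r>0$ means that a good particle of type $y$ is present. Thus $M_r\ge h^*_tN^{-3}/10\ge1\ge M_0$. The second bound and (10) now give $Z_u\ge N^{-3}/100$ for $r\le u\le\theta$. They also exclude $\theta=t$, since that would imply $Z_t\ge N^4/100>N^3$.

In both cases we have found an event $\mathcal E$ with $Q(\mathcal E)\ge0.8$ on which:

- $Z_u\ge N^{-10}$ for all $u\le\theta^+:=\min(\theta+1,t)$.
- Either $Z_{\theta^+}>N^3$, or we are in Case 2 with $\theta=t$ and $Z_t\ge1/20$.
- By (10) and (11), $dQ/dP\le2N^2(N^3/\delta)^3=2N^{59}$.

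*Step 5: Extinction of $\mathsf B$.* Give mass $Z_u/N$ to each particle of color $\mathsf B$ at a time $u\le t$ that is not good but has a good parent. By (9) and (12), the expected total mass under $Q$ is at most $2s\Lambda\delta\le N^{-12}$. On $\mathcal E$, one such particle up to time $\theta^+$ contributes at least $N^{-11}$. So this occurs with $Q$-probability at most $1/N$.

It remains to consider a good particle of color $\mathsf B$ at time $\theta^+$. On $\mathcal E$, it forces either $\sum_{u=1}^t\nu_u(\mathsf B)\ge N^2$, or, in Case 2, $\theta=t$ and $\nu_t(\mathsf B)\ge1/(20N)$. By (12) and (ii), these events have $Q$-probabilities at most $s/N^2$ and $20/N$.

Thus, for large $N$, with $Q$-probability at least $1/2$ the event $\mathcal E$ occurs and $\mathsf B$ is extinct by time $s\le N^2$. The $P$-probability of this is at least $1/(4N^{59})\ge N^{-60}$. ∎

## APPENDIX C
## PROOF OF THEOREM 3

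Call an event *negligible* if its probability is at most $e^{-cN^2}$. Since $N$ is of order $\ln D$, a union of polynomially many such events, with a common $c$, is negligible.

Let $T'_j$ be the first time at which some particle is at or beyond $a_j$, and $T_j$ the first time at which all are. Call $T_j$ *tidy* if all particles then lie in $[a_j,a_j+N^6]$. We use two facts.

**(F1)** A rearmost cell $x<a_n$ has weight at most $2-q$, and all weights are at least $1$. Its expected count therefore contracts by the factor $q(2-q)<1$ at each step. The time to vacate it has mean $O(\ln N)$ and second moment $O(\ln^2N)$, and it exceeds $N^2$ with negligible probability.

**(F2)** Consider a history of at most $N^3$ steps that starts with width at most $2N^6$, and in which every parent generation lies in one fixed tooth. Its probability is within a factor $2$ of its neutral probability. Indeed, each of its at most $N^4$ parent choices changes by a factor $1+O(N^6/\ell)=1+O(N^{-5})$.

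Call tooth $j$ *regular* if $T_{j+1}-T_j\le\ell N^2$ and $T_{j+1}$ is tidy. Its gain is
$$Y_j:=\bar\xi_{T_{j+1}}-\bar\xi_{T_j}-v(T_{j+1}-T_j).$$

**Lemma 5:** Let $N$ be large, and condition on the history up to a tidy $T_j$ with $j<n$. Then tooth $j$ is regular except on a negligible event. If it is regular, then $|Y_j|\le N^{14}$. Moreover, $E(Y_j;\text{ regular})\ge1$.

**Proof:** Reset the clock so that $T_j=0$, and write $T':=T'_{j+1}$ and $T:=T_{j+1}$. We always have $\ell/(2b)\le T'\le T$. By (F1), $ET^2\le N^C$, and $T\le\ell N^2$ except on a negligible event.

*Width.* Except on a negligible event,
$$\Delta_t\le bN^3\qquad(N^3\le t\le T').\tag{13}$$
At a first violation $t$, we have $\Delta_{t-N^3}\le2N^6$, and the particles have no common ancestor at time $t-N^3$. By (F2) and Lemma 3(a), this has probability at most $2N^2e^{-N^2}$ for each $t\le\ell N^2$.

The same comparison, using Lemma 3(b) with $k=\lceil N^{3/2}\rceil$ and $2r=N^{4/5}$, gives $P(\Delta_{T'}>N^{4/5})\le e^{-cN^{1/10}}$. Since $\Delta_{T'}\le\ell+b$, it follows that $E\Delta_{T'}\le2N^{4/5}$.

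*Loss at the drop.* At most $\Delta_{T'}$ cells have to be vacated between $T'$ and $T$. By (F1),
$$E(T-T')\le CN^{4/5}\ln N.\tag{14}$$
By (F1) and (13), also $T-T'\le bN^5$ except on a negligible event. In that case no particle is beyond $a_{j+1}+b+b^2N^5$ at time $T$, so $T$ is tidy. This proves the first claim.

*Gain on the slope.* For $t<T'$, the weight is linear across the cloud. Hence
$$E(\bar\xi_{t+1}-\bar\xi_t\mid\mathcal F_t)=v+\frac{(1-q)V_t}{\ell\,\bar w_t}\ge v+\frac{(1-q)V_t}{2\ell}.$$
For $N^3\le t<\ell/(2b)$, no history can have left the tooth. So (13), (F2), and Lemma 3(c), applied to the last $N^3$ steps, give $EV_t\ge\sigma^2N/5$. By optional stopping,
$$E(\bar\xi_{T'}-\bar\xi_0-vT')\ge cN.\tag{15}$$

Since $\bar\xi_T\ge a_{j+1}\ge\bar\xi_{T'}-b$, (14) and (15) give $EY_j\ge cN-b-CN^{4/5}\ln N\ge2$. Finally, $|Y_j|\le N^6+2bT$. This proves the second claim. By the Cauchy–Schwarz inequality, it also shows that the irregular event contributes $o(1)$ to $EY_j$, which proves the third. ∎

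*Step 1: The particles arrive early.* All statements in this step hold outside a negligible event.

The run is neutral up to $T_0'$. By Lemma 3(a) and Hoeffding's inequality, a neutral run satisfies $|\xi^i_t-vt|\le N\sqrt D$ and $\Delta_t\le bN^3$ for all $i$ and all $t\le2D/v$. Hence $T_0'\le2D/v$ and $vT'_0\ge a_0-N\sqrt D$. By (F1), $T_0-T_0'\le bN^5$. Thus $T_0$ is tidy, and $\bar\xi_{T_0}-vT_0\ge-2N\sqrt D$.

By Lemma 5, all teeth are regular. Apply Azuma's inequality to the variables that equal $Y_j1_{\{\text{tooth }j\text{ regular}\}}$ if $T_j$ is tidy and equal $1$ otherwise. They are bounded by $N^{14}$ and have conditional means at least $1$. This gives $\sum_jY_j\ge n/2$, with the negligible failure probability $e^{-cn/N^{28}}$. Since $\bar\xi_{T_n}\le D$, we obtain $vT_n\le D-n/3$.

By (2), $|v\tau-D|\le N\sqrt D$. Therefore
$$\sqrt D\le\tau-T_n\le\tau-T'_0\le W:=\lceil CN^{13}\sqrt D\rceil .\tag{16}$$
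Up to $T_0'$, the robot is also within $N\sqrt D$ of $vt$. After that, at most $W$ steps of motion remain. So every particle is always within $2N\sqrt D+bW$ of the robot, which proves (b).

*Step 2: The particles wait.* At the tidy time $T_n$, all particles are in the band. Afterward, those in the band have weight $K$ and all others have weight $1$. A child of a parent in the band stays in the band with probability at least $q$. So the number of particles in the band stochastically dominates the holding chain (3).

Choose $\varepsilon>0$ with $\beta(I(K)-\varepsilon)>1/2$. By Lemma 1(b), the band contains more than $\eta N$ particles throughout the next $W$ steps, except with probability
$$We^{-N(I(K)-\varepsilon)}\le D^{-c}.$$

*Step 3: The particles gather in front of the landmark.* Suppose that the rearmost cell is $x\in[a_n,D-1)$. Let $\phi_t$ be the fraction of the band's particles that are in $x$, with $\phi_t=0$ if the band is empty. A child of a parent in the band is in $x$ with probability $q\phi_t$. It is in the band with probability at least $q+\mu(1)\phi_t$. A positive $\phi_t$ is at least $1/N$, so
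$$E(\phi_{t+1}\mid\mathcal F_t)\le\frac{q\phi_t}{q+\mu(1)\phi_t}\le\frac{\phi_t}{1+\mu(1)/N}.$$
Hence $x$ is vacated within $N^3$ steps, except on a negligible event. From time $T_n+\ell N^3$ on, all particles in the band are therefore in cell $D-1$.

*Step 4: The robot arrives.* For large $D$, we have $\ell N^3<\sqrt D-1$. By (16) and Steps 2 and 3, cell $D-1$ contains more than $\eta N$ particles at time $\tau-1$, with probability at least $1-D^{-c}$.

Given $\tau$ and such a configuration, the positions $\xi^i_\tau$ are independent, and each equals $D$ with probability at least $\eta\mu(1)$. By Lemma 4, the conditional probability that $\hat x\ne D$ is at most
$$\big(1-\eta\mu(1)(1-1/K)\big)^N\le D^{-c}.$$
This proves (a). ∎

## REFERENCES

[1] R. Yoshimura, I. Maruta, K. Fujimoto, K. Sato, and Y. Kobayashi, "Highlighted map for mobile robot localization and its generation based on reinforcement learning," *IEEE Access*, vol. 8, 2020.

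[2] R. Jonschkowski, D. Rastogi, and O. Brock, "Differentiable particle filters: End-to-end learning with algorithmic priors," in *Proc. Robotics: Science and Systems*, 2018.

[3] T. Bengtsson, P. Bickel, and B. Li, "Curse-of-dimensionality revisited: Collapse of the particle filter in very large scale systems," 2008, arXiv:0805.3034.

[4] S. S. Du, W. Hu, Z. Li, R. Shen, Z. Song, and J. Wu, "When is particle filtering efficient for planning in partially observed linear dynamical systems?" 2020, arXiv:2006.05975.

[5] N. Golowich, F. Chen, D. Rohatgi, R. Singhal, C. Domingo-Enrich, D. J. Foster, and A. Krishnamurthy, "Reject, resample, repeat: Understanding parallel reasoning in language model inference," 2026, arXiv:2603.07887.

[6] A. Maina-Kilaas and R. Levy, "Algorithmic consequences of particle filters for sentence processing: Amplified garden-paths and digging-in effects," 2026, arXiv:2603.11412.

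[7] P. A. P. Moran, "Wandering distributions and the electrophoretic profile," *Theor. Popul. Biol.*, vol. 8, pp. 318–330, 1975.

[8] G. R. Price, "Selection and covariance," *Nature*, vol. 227, pp. 520–521, 1970.

[9] J. Otwinowski, S. Tanase-Nicola, and I. Nemenman, "Speeding up evolutionary search by small fitness fluctuations," 2010, arXiv:1012.5343.

[10] M. Eigen, "Selforganization of matter and the evolution of biological macromolecules," *Naturwissenschaften*, vol. 58, pp. 465–523, 1971.

[11] R. Cerf, "Critical population and error threshold on the sharp peak landscape for the Wright–Fisher model," *Ann. Appl. Probab.*, vol. 25, no. 4, pp. 1936–1992, 2015.

[12] P. E. Jacob, L. M. Murray, and S. Rubenthaler, "Path storage in the particle filter," *Statist. Comput.*, vol. 25, pp. 487–496, 2015.

[13] É. Brunet and B. Derrida, "Shift in the velocity of a front due to a cutoff," *Phys. Rev. E*, vol. 56, pp. 2597–2604, 1997.

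[14] N. Whiteley and A. Lee, "Twisted particle filters," *Ann. Statist.*, vol. 42, no. 1, pp. 115–141, 2014.
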